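# The Minimax Regret of Bernoulli Rank-One Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the repeated choice of a row and a column of an unknown rank-one $K\times L$ matrix, $K\le L$, where the reward is a Bernoulli variable whose mean is the chosen entry. The model describes clicks on an item shown in a position, and other outcomes which require two independent stages to succeed. The bounds for the original algorithms are multiplied by a power of $1/\mu$, where $\mu$ is the smaller of the average row factor and the average column factor, and the optimal dependence on $\mu$ was left open. We prove that the minimax regret over $n$ rounds is $\min\{n,\sqrt{Ln}+K\min(L,1/\mu)\}$ up to universal constants. Our policy runs a separate learner for each factor and updates only after a success, which makes the learners exactly independent. It knows neither $\mu$ nor $n$, and it also has logarithmic regret with a coefficient free of $\mu$. We further identify the initial cost of searching in each individual instance up to a logarithmic factor. The results extend to products of any number of factors.

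## 1 Introduction

Many outcomes occur only if several separate things go right. An advertisement is clicked when its position is examined and its content is attractive. A message is delivered when every link on its route works. A survey records an animal when the animal is present at the site and the equipment detects it. In each case a decision-maker selects one alternative for every stage and sees only whether the whole attempt succeeded.

With two stages, the success probabilities form a matrix of rank one. It has $KL$ entries but only $K+L$ parameters, so one hopes to learn much faster than by treating the entries as unrelated. The difficulty is that rows can only be compared through columns, and columns through rows. While poor columns are in use, successes are rare and little is learned about the rows, which in turn slows down learning about the columns.

We show that this difficulty has a one-off price. Once it has been paid, regret accumulates at the same order as in two separate bandit problems. We determine the price both in the worst case and for individual instances.

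### 1.1 Related Literature

Katariya et al. (2017a) introduced rank-one bandits. Write $\Delta$ for the smallest gap between the best and another entry of either factor. Their algorithm Rank1Elim has regret $O((K+L)\mu^{-2}\Delta^{-1}\log n)$, and they gave an asymptotic lower bound. Katariya et al. (2017b) improved the multiplier $\mu^{-2}$ to $(\mu\gamma)^{-1}$, for an instance-dependent $\gamma\in[\mu,1]$, and left open the optimal dependence on $\mu$. Zimmert and Seldin (2018) treat a wider class of factored problems. Their gaps are minimised over the choices in the other factors, and so shrink with the smallest entries of those factors.

Trinh et al. (2020) showed that unimodal Thompson sampling attains the asymptotically optimal coefficient of $\log n$. This settles the limit $n\to\infty$ for a fixed matrix. It does not determine the remaining instance-dependent terms or the minimax regret. To our knowledge, the best previous bound valid for all rank-one matrices is $O(\sqrt{KLn})$, obtained by ignoring the structure (Audibert and Bubeck, 2009). The bound of Jun et al. (2019) for bilinear bandits does not improve on this in our setting.

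Work on ranking, such as Lagrée et al. (2016) and Lattimore et al. (2018), uses related click models but observes every displayed position in each round. Rajaraman et al. (2024) separate an initial search cost from a later learning cost in nonlinear ridge bandits. We make a similar separation for a different model.

Several of our tools have earlier uses.

- Updating only after a success is the reward-inaction principle of learning automata (Narendra and Thathachar, 1989). Agrawal et al. (2019) repeat a decision until a designated outcome occurs in order to remove an unknown normalisation.
- Algorithm 1 adapts the Tsallis-entropy method of Audibert and Bubeck (2009) and the self-bounding analysis of Zimmert and Seldin (2021).
- Reusing the average play of the previous epoch appears in Ailon et al. (2014) and Hadiji (2019). Zhu and Nowak (2020) combine it with random subsets of arms.

### 1.2 Key Contributions

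- We determine the minimax regret of Bernoulli rank-one bandits up to universal constants, for all $K,L,n$ and $\mu\le1/2$. With no restriction on $\mu$ it is $\min\{n,KL+\sqrt{(K+L)n}\}$.
- The same policy has regret $O((K+L)\Delta^{-1}\log(1+n)+K/\mu)$. Thus $1/\mu$ enters additively, and multiplies only the smaller dimension.
- We define an explicit search cost $H$ for each instance. Our additive term is $O(L+H\log L)$. When $H\ge L$, every policy incurs regret of order $H$ on some relabelling of that instance, or else a constant fraction of the largest possible regret.
- For $d$ factors of sizes $K_1,\dots,K_d$, we show that the leading term of the minimax regret is $\sum_j\sqrt{K_jn}$ up to universal constants. The additive term, which can be exponential in $d$, is determined up to a polynomial in $d$.

### 1.3 Paper Outline

Section 2 gives the model. Section 3 reduces it to a problem about a single factor and provides a basic learner for that problem. Section 4 presents the policy, followed by an upper bound, a lower bound and the minimax rate. Section 5 discusses the results. Three supporting propositions are proved in the appendices.

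## 2 The Model

We write $[N]=\{1,\dots,N\}$. The letters $C$ and $c$ denote positive universal constants which may change from line to line.

There are $d\ge2$ *factors*. Factor $j$ has $K_j$ *arms*, where $2\le K_1\le\dots\le K_d$, and an unknown vector $u_j\in[0,1]^{K_j}$. The matrix problem has $d=2$, $K_1=K$ and $K_2=L$. Each round $t$ proceeds as follows.

1. Using past observations and its own randomness, a *policy* selects an *action* $a_t\in[K_1]\times\dots\times[K_d]$.
2. It observes a Bernoulli reward $Y_t$ with conditional mean $p(a_t)$, where $p(a)=\prod_ju_j(a_j)$. We call $Y_t=1$ a *success*.

With $p^*=\max_ap(a)$, the regret is
$$R_n=\mathbb E\sum_{t=1}^n\big(p^*-p(a_t)\big).$$
We assume $p^*>0$, since otherwise there is no regret. The *value* of arm $i$ in factor $j$ is $x_j(i)=u_j(i)/\max_{i'}u_j(i')$, so that $p(a)=p^*\prod_jx_j(a_j)$. Fix an arm $i_j^*$ of value one and set
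$$\alpha_j=\frac1{K_j}\sum_ix_j(i),\qquad \Gamma_j=\sum_{i\ne i_j^*}\frac1{1-x_j(i)},$$
with $\Gamma_j=\infty$ if the best arm is not unique.

We use two measures of search cost. The first depends only on the averages:
$$W=\sum_{j=1}^dK_j\prod_{l>j}\frac1{\alpha_l}.$$
The second depends on how the values are distributed. For real $m\ge1$ define
$$A_j(\theta)=\frac1{K_j}\sum_ix_j(i)\mathbb 1\{x_j(i)>\theta\},\qquad \theta_j(m)=\min\{\theta\ge0:A_j(\theta)\le\theta/m\},$$
and $Q(m)=\prod_j\theta_j(m)$. The minimum exists and lies in $(0,1]$, because $A_j$ is nonincreasing and right-continuous, with $A_j(0)>0=A_j(1)$.

To interpret this, consider a learner which mixes an arm of value $\theta$ with uniform exploration. Better arms supply roughly a fraction $A_j(\theta)/\theta$ of its successes. So $\theta_j(m)$ is a level which it can expect to reach within about $m$ successes.

With $\theta=\theta_j(m)$, we have
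$$\theta<1\ \Rightarrow\ m<K_j,\qquad \#\{i:x_j(i)>\theta\}\le\frac{K_j}m,\qquad \frac1{K_j}\sum_ix_j(i)\mathbb 1\{x_j(i)\ge\theta\}\ge\frac\theta m. \tag{1}$$
The first statement holds because $A_j(\theta)\ge1/K_j$ when $\theta<1$. The second follows from $A_j(\theta)\le\theta/m$. The third follows by letting $\theta'\uparrow\theta$ in $A_j(\theta')>\theta'/m$.

The second measure of search cost is
$$H=\max\Big\{\frac1{\prod_j\alpha_j}-1,\ \max_{m\in\mathbb N,\ m\ge4d}m\Big(\frac1{Q(m)}-1\Big)\Big\}.$$
By (1), only $m<K_d$ can contribute to the inner maximum.

**Remark 1.** Our upper bounds hold for any rewards in $[0,1]$ with conditional mean $p(a_t)$. It suffices to replace the observed reward $Y_t$ by a coin which lands heads with probability $Y_t$.

## 3 The Single-Factor Problem

From the viewpoint of one factor, the others thin its successes by an unknown and changing probability. This thinning affects how long we wait for a success. It does not affect which arm is responsible when the success arrives. We therefore measure time in successes.

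In the *single-factor problem* with values $x\in[0,1]^K$, a learner chooses at each step $s$ a distribution $w_s$ on $[K]$ with full support. We call $X_s=\langle w_s,x\rangle$ the value of $w_s$. The learner then observes only a *winner* $I_s$, drawn according to
$$\mathbb P(I_s=i\mid\text{past})=w_s(i)x(i)/X_s. \tag{2}$$

Given one such learner per factor, with independent random seeds, we form a policy as follows. Divide the rounds into *spells*, each ending with the next success. In every round of spell $s$, draw the arms independently from $w_{1,s},\dots,w_{d,s}$. When the spell ends, give each learner its coordinate of the successful action as its winner.

**Lemma 1.** *Under this policy the $d$ learners evolve independently, each according to (2). For every integer $M\ge3p^*n$,*
$$R_n\le1+\sum_{s=1}^M\Big(\prod_{j=1}^d\mathbb E\Big[\frac1{X_{j,s}}\Big]-1\Big). \tag{3}$$

*Proof of Lemma 1.* Let the policy run indefinitely. Given the seeds and the history before spell $s$, the successful action equals $a$ with probability proportional to $p(a)\prod_jw_{j,s}(a_j)$. This probability is therefore
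$$\prod_j\frac{w_{j,s}(a_j)x_j(a_j)}{X_{j,s}}.$$
The $j$th term depends only on the seed and previous winners of learner $j$. Induction on $s$ gives the first claim.

Put $Z=\prod_jX_{j,s}$. Each round of spell $s$ has success probability $p^*Z$ and expected regret $p^*(1-Z)$. The latter is $1/Z-1$ times the former. A spell contains exactly one success, so its conditional expected regret is $1/Z-1$. By independence, the expectation of this is the summand in (3).

If the first $n$ rounds contain fewer than $M$ successes, they lie within the first $M$ spells. Since $\mathbb E\exp(\sum_{t\le n}Y_t)\le e^{2p^*n}$, the opposite event has probability at most $e^{-p^*n}$. It contributes at most $p^*ne^{-p^*n}\le1$ to the regret. $\square$

It remains to make $\mathbb E[1/X_s]$ small in the single-factor problem. Our basic learner chooses among *options* $f_1,\dots,f_N$, where $N\ge2$. These are distributions on $[K]$ whose supports together cover $[K]$.

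> **Algorithm 1: Basic learner**
>
> **Inputs:** Options $f_1,\dots,f_N$. Set $G_0=0\in\mathbb R^N$.
>
> **Iterative Phase:** For $s=1,2,\dots$, with $\beta_s=32\sqrt{N+s}$ and $\gamma_s=N/(2(N+s))$:
>
> - Let $q_s$ maximise $\langle q,G_{s-1}\rangle+2\beta_s\sum_i\sqrt{q_i}$ over probability vectors $q$.
> - Set $v_{s,i}=(1-\gamma_s)q_{s,i}+\gamma_s/N$ and play $w_s=\sum_iv_{s,i}f_i$.
> - On observing $I_s$, draw $J_s=i$ with probability $v_{s,i}f_i(I_s)/w_s(I_s)$.
> - Set $g_{s,i}=\mathbb 1\{J_s=i\}/v_{s,i}$ and $G_s=G_{s-1}+g_s$.

**Proposition 1.** *Let $z_i=\langle f_i,x\rangle$, let $y=z_{i^*}$ be the largest of these values, and put $\Gamma=\sum_{i\ne i^*}y/(y-z_i)$. For every $M\ge1$, Algorithm 1 satisfies*
$$\sum_{s=1}^M\mathbb E\Big[\frac y{X_s}-1\Big]\le C\Big(N+\min\big\{\sqrt{NM},\ \Gamma\log(1+M)\big\}\Big).$$

The proof is in Appendix A.

## 4 The Sequential Problem

Two further devices turn Algorithm 1 into a good policy. First, when few successes have been seen, we restrict it to a small pool of previous winners. Second, the product in (3) calls for a bound at every step, whereas Proposition 1 bounds a sum over steps. We obtain such a bound by giving each learner an independent random delay, so that the costly steps of different factors seldom coincide.

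For $k\ge0$ put
$$m_k=4d\,2^k,\qquad \ell_k=d^4m_k.$$
Epoch $k$ consists of $d^2m_k+2\ell_k\le3\ell_k$ steps, the same number for every factor. Our policy, SC-INF (Success-Clocked Implicitly Normalised Forecaster), combines $d$ copies of Algorithm 2 as described in Section 3.

> **Algorithm 2: SC-INF learner for a factor with $K$ arms**
>
> **Initialisation Phase:** Let $k^*=\min\{k\ge0:m_k\ge K\}$ and let $\mathrm{unif}$ be the uniform distribution on $[K]$. Set $\nu_{-1}=\mathrm{unif}$. The *pool* initially holds the single option $\mathrm{unif}$.
>
> **Iterative Phase:** For epochs $k=0,1,\dots$:
>
> 1. If $k\le k^*$, play $(1-1/d)\nu_{k-1}+(1/d)\mathrm{unif}$ for $d^2m_k$ *recruiting* steps, and add the point mass at each winner to the pool. If $k>k^*$, play $\nu_{k-1}$ for these steps.
> 2. Draw $D$ uniformly from $[\ell_k]$. Among the next $2\ell_k$ steps, those numbered $D+1,\dots,D+\ell_k$ form the *run*. Outside the run, play $\nu_{k-1}$ and ignore the winners.
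> 3. During the run, follow Algorithm 1. If $k\le k^*$, use a new copy whose options are the pool. If $k>k^*$, use a single copy whose options are the $K$ point masses, resumed from one epoch to the next.
> 4. Let $\nu_k$ be the average of the distributions played during the run.

### 4.1 Upper Bound on Regret

**Theorem 1.** *For every instance and every $n$, the regret of SC-INF satisfies*
$$R_n\le C\sum_{j=1}^d\min\Big\{\sqrt{K_jp^*n},\ \Gamma_j\log(1+p^*n)\Big\}+Cd^5\min\big\{W,\ K_d+H\log K_d\big\}.$$

The proof combines Lemma 1 with the following properties of a single learner, which are proved in Appendix B. We omit the factor index in the statement.

**Proposition 2.** *Let $b_k\ge1$ be the largest value of $\mathbb E[1/X_s]$ over the steps $s$ in epoch $k$ of Algorithm 2.*

*(a) For all $k\ge0$, $b_k\le(1+C/d)/\alpha$. For all $k\ge1$, $b_k\le(1+C/d)/\theta(m_{k-1})$. In particular, $b_k\le1+C/d$ for $k>k^*$.*

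*(b) $\sum_{k=0}^{k^*}m_kb_k\le CdK$.*

*(c) For every $\kappa>k^*$,*
$$\sum_{k=k^*+1}^\kappa\ell_k(b_k-1)\le C\Big(d^4K+\min\big\{\sqrt{K\ell_\kappa},\ \Gamma\log(1+\ell_\kappa)\big\}\Big).$$

*Proof of Theorem 1.* Let $\kappa\ge0$ be the least index with $\ell_\kappa\ge3p^*n$. Lemma 1 gives
$$R_n\le1+3\sum_{k=0}^\kappa\ell_k\Big(\prod_jb_{j,k}-1\Big). \tag{4}$$
Note that $k_1^*\le\dots\le k_d^*$, and that $(1+C/d)^d$ is bounded by a universal constant. We split the sum at $k_d^*$.

Epochs $k>k_d^*$ occur only if $\kappa\ge1$, in which case $\ell_\kappa\le6p^*n$. In these epochs part (a) gives
$$\prod_jb_{j,k}-1=\sum_j(b_{j,k}-1)\prod_{l<j}b_{l,k}\le C\sum_j(b_{j,k}-1).$$
By part (c), they contribute at most the first term of the theorem plus $Cd^5K_d$.

We bound the contribution of epochs $k\le k_d^*$ in two ways. First, part (a) and the definition of $H$ give
$$\sum_{k=0}^{k_d^*}\ell_k\prod_jb_{j,k}\le\frac{Cd^5}{\prod_j\alpha_j}+Cd^4\sum_{k<k_d^*}\frac{m_k}{Q(m_k)}\le Cd^5(1+H)+Cd^4\sum_{k<k_d^*}(m_k+H).$$
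Since $k_d^*\le\log_2K_d$ and $\sum_{k<k_d^*}m_k\le2K_d$, this is at most $Cd^5(K_d+H\log K_d)$.

Second, put $k_0^*=-1$. If $k_{j-1}^*<k\le k_j^*$, part (a) gives
$$\prod_lb_{l,k}\le Cb_{j,k}\prod_{l>j}\alpha_l^{-1}.$$
Multiplying by $\ell_k$, summing and using part (b) bounds the same contribution by $Cd^5W$. As $W\ge K_d$, the theorem follows. $\square$

For matrices, $W=K/\alpha_2+L$. Also $\alpha_2\ge\max\{\mu,1/L\}$ and $\Gamma_j\le K_j/\Delta$, which gives the following.

**Corollary 1.** *Let $d=2$. Suppose that both factors have average entry at least $\mu$, and that in each the best entry exceeds all others by at least $\Delta>0$. Then*
$$R_n\le C\Big(\frac{K+L}\Delta\log(1+n)+K\min\{L,1/\mu\}\Big).$$

### 4.2 Lower Bound on Regret

We next show that $H$ measures a real obstacle in every instance. For a given instance and policy, let $\bar R_n$ be the regret averaged over independent uniform relabellings of the arms of each factor. The policy may know the instance up to these relabellings.

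**Theorem 2.** *Let $(m,Q)$ be either $(1,\prod_j\alpha_j)$, or $(m,Q(m))$ for some real $m\ge4d$. Every policy satisfies*
$$\bar R_n\ge\frac{1-Q}4\min\Big\{p^*n,\ \frac m{28\,d\,Q}\Big\}. \tag{5}$$
*In particular, if $H\ge K_d$ then $\bar R_n\ge\frac18\min\{p^*n,\ H/(28d)\}$.*

*Proof of Theorem 2.* Generate rewards from independent uniform variables $U_{t,0},\dots,U_{t,d}$ on $[0,1]$. An action whose arms have values $\xi_1,\dots,\xi_d$ succeeds when $U_{t,0}\le p^*$ and $U_{t,j}\le\xi_j$ for all $j\in[d]$.

We compare the policy with a copy which has the same seed but receives altered rewards. Denote the copy's actions by $a_t^\circ$. The two choose the same actions up to and including the first round in which the altered and true rewards of $a_t^\circ$ differ. To prove (5), it suffices to show that every round $t$ with
$$(t-1)p^*Q\le m/(28d) \tag{6}$$
has expected regret at least $p^*(1-Q)/4$.

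*The first pair.* Give the copy zero reward in every round. Its actions are independent of the relabellings, so $\mathbb Ep(a_s^\circ)=p^*Q$ for all $s$. A union bound over earlier successes shows that the true regret in round $t$ is at least
$$p^*(1-Q)-\sum_{s<t}\mathbb E\big[(p^*-p(a_t^\circ))\,p(a_s^\circ)\big].$$
Each summand is at most $(p^*)^2\min\{Q,1-Q\}\le2(p^*)^2Q(1-Q)$. The regret is therefore at least $p^*(1-Q)(1-2(t-1)p^*Q)$, which suffices by (6).

*The second pair.* Write $\theta_j=\theta_j(m)$, and call an arm of factor $j$ *high* if its value exceeds $\theta_j$. Give the copy the rewards obtained by truncating the values in each factor $j$ at $\theta_j$.

Call round $s$ *open* if $U_{s,0}\le p^*$ and $U_{s,j}\le\theta_j$ for all $j$. This has probability $p^*Q$, independently of the past and of the relabellings. In an open round, reveal the original identities of the arms in $a_s^\circ$. In any other round the altered reward is zero, whatever these identities are.

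Let $\mathcal G_s$ be generated by the seed, the uniform variables before round $s$, and the identities revealed before round $s$. Then $a_s^\circ$ is $\mathcal G_s$-measurable. Given $\mathcal G_s$, the relabellings are independent and uniform subject to the revealed identities.

Let $E_s\in\mathcal G_s$ be the event that, before round $s$, at most $m/2$ rounds were open and no high arm was revealed. A factor with a high arm has $m<K_j$ by (1), so on $E_s$ at least half of its arms are unrevealed. Hence, by (1) and the definition of $\theta_j$, the values $\xi_j$ of the arms in $a_s^\circ$ satisfy
$$\mathbb P(\xi_j>\theta_j\mid\mathcal G_s)\le\frac2m,\qquad \mathbb E[(\xi_j-\theta_j)_+\mid\mathcal G_s]\le\frac{2\theta_j}m\qquad\text{on }E_s. \tag{7}$$

On $E_s$, a high arm is therefore revealed in round $s$ with conditional probability at most $2dp^*Q/m$. The true and altered rewards differ with conditional probability
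$$\begin{aligned}p^*\,\mathbb E\Big[\prod_j\xi_j-\prod_j\min(\xi_j,\theta_j)\,\Big|\,\mathcal G_s\Big]&\le p^*\,\mathbb E\Big[\prod_j\big(\theta_j+(\xi_j-\theta_j)_+\big)-Q\,\Big|\,\mathcal G_s\Big]\\&\le p^*Q\big((1+2/m)^d-1\big)\le3dp^*Q/m.\end{aligned}$$
The first inequality holds because $\prod_j(c_j+e_j)-\prod_jc_j$ is nondecreasing in each $c_j$ for nonnegative arguments. The second uses (7) and conditional independence, and the third uses $m\ge4d$.

By Markov's inequality, more than $m/2$ rounds before $t$ are open with probability at most $2(t-1)p^*Q/m$. Adding the three probabilities and using (6), we find an event of probability at most
$$7d(t-1)p^*Q/m\le1/4$$
outside which $E_t$ holds and $a_t=a_t^\circ$. By (7), the probability that $E_t$ holds and $a_t^\circ$ contains a high arm is at most $2d/m\le1/2$. Thus $p(a_t)\le p^*Q$ with probability at least $1/4$, which proves (5).

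Finally, if $H\ge K_d$, the pair attaining $H=m(1/Q-1)$ has $m\le K_d$. Hence $Q\le1/2$ and $m/Q\ge H$. $\square$

As an illustration, take $d=2$ and $K=L\ge64$ a perfect square.

- If each factor has $\sqrt K$ entries equal to one and the rest zero, then $H=K-1$.
- If each factor has one entry equal to one and the rest equal to $K^{-1/2}$, then $H\ge\sqrt K(K-1)$.

Both instances have $\mu$ of order $K^{-1/2}$, yet their search costs differ polynomially. SC-INF adapts to this difference.

### 4.3 Gap-Free Bounds on Regret

For $\mu\in[0,1/2]$, let $R_n^*(\mu)$ be the minimax regret over instances in which every $u_j$ has average entry at least $\mu$. Taking $\mu=0$ imposes no restriction. Define
$$W_\mu=\sum_{j=1}^dK_j\prod_{l>j}\min\{K_l,1/\mu\},\qquad\text{with }1/0=\infty.$$

**Theorem 3.** *For all $d$, $K_1,\dots,K_d$, $n$ and $\mu\in[0,1/2]$,*
$$c\min\Big\{n,\ \sum_j\sqrt{K_jn}+d^{-3}W_\mu\Big\}\le R_n^*(\mu)\le C\min\Big\{n,\ \sum_j\sqrt{K_jn}+d^5W_\mu\Big\}.$$
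*In particular, for $K\times L$ matrices with $2\le K\le L$, up to universal constants,*
$$R_n^*(\mu)\asymp\min\Big\{n,\ \sqrt{Ln}+K\min\{L,1/\mu\}\Big\}.$$

The square-root term of the lower bound comes from the following proposition, proved in Appendix C.

**Proposition 3.** *For every policy and every $n$ there is an instance, with all entries of all $u_j$ at least $1/2$, on which $R_n\ge\frac1{40}\min\{n,\sum_j\sqrt{K_jn}\}$.*

*Proof of Theorem 3.* Put $\mu_l=\max\{\mu,1/K_l\}\le1/2$. Every instance in the class has $\alpha_l\ge\mu_l$, and so $W\le W_\mu$. The upper bound follows from Theorem 1 and $R_n\le n$.

For the lower bound, choose $j$ whose summand $V$ in $W_\mu$ is largest, so that $V\ge W_\mu/d$. For $l<j$ let all entries of $u_l$ equal one. For $l\ge j$ let one entry equal one, and let the others equal
$$\frac{K_l\mu_l-1}{K_l-1}\in[0,\mu_l].$$
This instance and its relabellings belong to the class. They have $p^*=1$ and $\alpha_l=\mu_l$ for $l\ge j$. With $Q_0=\prod_{l\ge j}\mu_l\le1/2$, we have $V=K_j\mu_j/Q_0$.

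If $K_j\mu_j<4d$, Theorem 2 applied to the pair $(1,Q_0)$ gives $\bar R_n\ge\frac18\min\{n,V/(112d^2)\}$.

Otherwise take $m=K_j\mu_j\ge4d$. For $l\ge j$ we have $K_l\mu_l=\max\{K_l\mu,1\}\ge m$, so $A_l(\mu_l)=1/K_l\le\mu_l/m$. Thus $\theta_l(m)\le\mu_l$ and $Q(m)\le Q_0$. Theorem 2 now gives $\bar R_n\ge\frac18\min\{n,V/(28d)\}$.

In either case $R_n^*(\mu)\ge c\min\{n,d^{-3}W_\mu\}$. Averaging this with Proposition 3 proves the lower bound.

For matrices, $W_\mu=K\min\{L,1/\mu\}+L$. The final $L$ can be dropped, because $\min\{n,L\}\le\sqrt{Ln}$. $\square$

## 5 Discussion

We have determined the minimax regret of Bernoulli rank-one bandits, including its dependence on $\mu$. The analysis rests on Lemma 1: learners which ignore failures evolve independently, and their costs combine through a product. The learners need not communicate. Each uses only its own arm, the common reward and the number of factors.

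Both the rank and the type of noise matter. With rank two, a constant matrix may have one slightly larger entry. With Gaussian noise of unit variance, a rank-one matrix may have a single small nonzero entry. Either family contains the usual hard instances for $KL$ unrelated arms, and so forces regret of order $\min\{n,\sqrt{KLn}\}$.

Some questions remain. Our bounds on the search cost of an individual instance differ by a factor $\log K_d$ and a polynomial in $d$. The logarithmic bound for a factor requires its best arm to be unique. We have not optimised the constants, which are large, and we make no claim about empirical performance. It would be of interest to combine these finite-time guarantees with the exact asymptotic coefficient of Trinh et al. (2020).

## Appendix A. Proposition 1 Proof: The basic learner

By (2) and the rule for drawing $J_s$,
$$\mathbb P(J_s=i\mid\text{past})=v_{s,i}z_i/X_s,\qquad X_s=\langle v_s,z\rangle.$$
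This law and the claimed bound are unchanged by rescaling $z$, so we take $y=1$. Write $*$ for $i^*$ and put
$$\rho_s=\frac1{X_s}-1,\qquad \delta_s=\frac{1-\langle q_s,z\rangle}{X_s},\qquad S_s=\sum_{i\ne*}\sqrt{q_{s,i}}\le\sqrt N.$$
All expectations below are finite, since $X_s\ge\gamma_s/N$. The conditional mean of $g_{s,*}-\langle q_s,g_s\rangle$ is $\delta_s$. Also $\rho_s\le\delta_s+\gamma_s(1+\rho_s)$ and $\gamma_s\le1/2$, so
$$\rho_s\le2\delta_s+2\gamma_s. \tag{8}$$

**Step 1: a pathwise inequality.** Let $\Psi(q)=2(\sum_i\sqrt{q_i}-1)$ and $\Phi_s(G)=\max_q\{\langle q,G\rangle+\beta_s\Psi(q)\}$, with the maximum over probability vectors. Then $G_{M,*}\le\Phi_M(G_M)$ and $\Phi_1(0)\le64N$. For $s\ge2$,
$$\Phi_s(G_{s-1})-\Phi_{s-1}(G_{s-1})\le(\beta_s-\beta_{s-1})\Psi(q_s)\le\frac{64S_s}{\sqrt{N+s}}.$$
The maximiser $q_s$ has positive coordinates. Its first-order condition gives $\Phi_s(G_s)-\Phi_s(G_{s-1})=\langle q_s,g_s\rangle+B_s$, where
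$$B_s=\max_q\Big\{\langle q-q_s,g_s\rangle-\beta_s\sum_i\frac{(\sqrt{q_i}-\sqrt{q_{s,i}})^2}{\sqrt{q_{s,i}}}\Big\}.$$
Telescoping and taking expectations yields
$$\sum_{s\le M}\mathbb E\delta_s\le64N+\sum_{s\le M}\mathbb E\Big[\frac{64S_s}{\sqrt{N+s}}+B_s\Big]. \tag{9}$$

**Step 2: bounding $B_s$.** We have
$$v_{s,i}\ge\frac{q_{s,i}}2+\frac1{2(N+s)}\ge\sqrt{\frac{q_{s,i}}{N+s}},$$
and therefore $g_{s,i}\sqrt{q_{s,i}}\le\beta_s/2$. Replacing every $g_{s,i}$ by $h_i=g_{s,i}-\lambda$, with $\lambda\ge0$, leaves $B_s$ unchanged. With $r=\sqrt{q_i}-\sqrt{q_{s,i}}$, the $i$th term in its definition is
$$(2\sqrt{q_{s,i}}\,r+r^2)h_i-\frac{\beta_sr^2}{\sqrt{q_{s,i}}}\le2\sqrt{q_{s,i}}\,rh_i-\frac{\beta_sr^2}{2\sqrt{q_{s,i}}}\le\frac{2q_{s,i}^{3/2}h_i^2}{\beta_s}.$$

The outcome $J_s=i$ has conditional probability at most $v_{s,i}/X_s$. Taking $\lambda=0$ and using $v_{s,i}\ge q_{s,i}/2$, it contributes at most $4\sqrt{q_{s,i}}/(\beta_sX_s)$ to the conditional mean of $B_s$. The outcomes $i\ne*$ thus contribute at most $4S_s/(\beta_sX_s)$ in total.

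The same bound holds for the outcome $J_s=*$. If $q_{s,*}\le1/2$, this follows from $\sqrt{q_{s,*}}\le\sqrt{1-q_{s,*}}\le S_s$. Otherwise $v_{s,*}\ge1/4$ and $q_{s,i}\le1/2$ for $i\ne*$. Taking $\lambda=1/v_{s,*}$ then bounds the contribution by
$$\frac{2\sum_{i\ne*}q_{s,i}^{3/2}}{\beta_sv_{s,*}X_s}\le\frac{4S_s}{\beta_sX_s}.$$
Consequently
$$\mathbb E[B_s\mid\text{past}]\le\frac{S_s(1+\rho_s)}{4\sqrt{N+s}}\le\frac{S_s}{4\sqrt{N+s}}+\frac{\rho_s}4.$$
Substituting this and (8) into (9), and rearranging, gives
$$\sum_{s\le M}\mathbb E\delta_s\le128N+130\sum_{s\le M}\frac{\mathbb ES_s}{\sqrt{N+s}}+\sum_{s\le M}\gamma_s. \tag{10}$$

**Step 3: the two bounds.** Since $N\le2\Gamma$,
$$\sum_{s\le M}\gamma_s\le\frac N2\log\Big(1+\frac MN\Big)\le\min\big\{\sqrt{NM},\ \Gamma\log(1+M)\big\}.$$
Using $S_s\le\sqrt N$ in (10) gives $\sum_s\mathbb E\delta_s\le C(N+\sqrt{NM})$.

If $\Gamma<\infty$, the inequality of arithmetic and geometric means also gives
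$$\frac{130S_s}{\sqrt{N+s}}\le\frac12\sum_{i\ne*}q_{s,i}(1-z_i)+\frac{130^2\,\Gamma}{2(N+s)}\le\frac{\delta_s}2+\frac{C\Gamma}{N+s}.$$
Then (10) yields $\sum_s\mathbb E\delta_s\le C(N+\Gamma\log(1+M))$. The proposition follows from (8). $\square$

## Appendix B. Proposition 2 Proof: The cost of each step

Let $y_k$ be the largest value of an option in the run of epoch $k$, and set $y_{-1}=\alpha$. The sequence $y_k$ is nondecreasing, $y_k=1$ for $k>k^*$, and $\langle\nu_k,x\rangle\le y_k$.

Write $X_{k,h}\le y_k$ for the value played at the $h$th step of that run, and define
$$\varepsilon_k=\frac1{\ell_k}\sum_{h=1}^{\ell_k}\mathbb E\Big[\frac1{X_{k,h}}-\frac1{y_k}\Big],\qquad\varepsilon_{-1}=0.$$
For $k\le k^*$ the pool has at most $1+d^2\sum_{l\le k}m_l\le2\ell_k/d^2$ options. For $k>k^*$ there are $K\le\ell_k/d^2$ options, and the resumed copy has taken at most $2\ell_k$ steps by the end of the run. Every term in Proposition 1 is nonnegative. Applying that proposition, conditionally on the pool when $k\le k^*$, therefore gives
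$$\varepsilon_k\le\frac Cd\,\mathbb E[1/y_k]. \tag{11}$$

By convexity, the nonnegative variable $1/\langle\nu_{k-1},x\rangle-1/y_{k-1}$ has mean at most $\varepsilon_{k-1}$. Winners outside the run are ignored once recruiting has ended, so the delay $D$ is independent of $y_k$ and of the sequence of distributions played in the run. A fixed step is the $h$th step of the run with probability at most $1/\ell_k$, for each $h$. Since $1/y_k\le1/y_{k-1}$, every non-recruiting step $s$ of epoch $k$ satisfies
$$\mathbb E[1/X_s]\le\mathbb E[1/y_{k-1}]+\varepsilon_{k-1}+\varepsilon_k. \tag{12}$$
At a recruiting step, $1/X_s\le(1+2/d)/\langle\nu_{k-1},x\rangle$. Together with (11), these bounds show that for every $k\ge0$,
$$b_k\le(1+C/d)\,\mathbb E[1/y_{k-1}]. \tag{13}$$

**Part (a).** The first claim follows from (13) and $y_{k-1}\ge\alpha$.

For the second, fix $k\le k^*$, put $\theta=\theta(m_k)$, and condition on the history before epoch $k$. The recruiting distribution has value at most $y_{k-1}$ and gives each arm probability at least $1/(dK)$. By (1) and (2), each recruiting winner has value at least $\theta$ with probability at least $\theta/(dm_ky_{k-1})$. There are $d^2m_k$ such winners, drawn independently, so
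$$\mathbb P(y_k<\theta\mid\text{past})\le e^{-d\theta/y_{k-1}}.$$
Using $y_k\ge y_{k-1}$ and $re^{-r}\le1$, we obtain
$$\mathbb E[1/y_k\mid\text{past}]\le\frac1\theta+\frac{e^{-d\theta/y_{k-1}}}{y_{k-1}}\le\frac{1+1/d}{\theta(m_k)}.$$
The final bound also holds for $k>k^*$, where $y_k=1$. Substituting into (13) proves the second claim. The third follows because $\theta(m_{k-1})=1$ for $k>k^*$, by (1).

**Part (b).** For $0\le k\le k^*$ put $\tau_k=dm_k/(Ky_{k-1})$. Let $\phi_k$ be the probability that $y_k<1$, given the history before epoch $k$. A best arm wins each recruiting step with probability at least $1/(dKy_{k-1})$. Hence
$$\phi_k\le e^{-\tau_k}\le\frac1{1+\tau_k},\qquad\text{so that}\qquad\tau_k\phi_k\le1-\phi_k.$$
Moreover $\phi_k=0$ when $y_{k-1}=1$. It follows that
$$\mathbb E[\tau_k\mathbb 1\{y_k<1\}]\le\mathbb P(y_{k-1}<1,\ y_k=1).$$
The events on the right are disjoint, so these expectations sum to at most one. Now
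$$\frac{m_{k+1}}{y_k}\le m_{k+1}+\frac{2K}d\,\tau_k\mathbb 1\{y_k<1\}.$$
Since $m_0/\alpha\le4dK$ and $\sum_{k=1}^{k^*}m_k\le4K$, we conclude that
$$\sum_{k=0}^{k^*}m_k\,\mathbb E[1/y_{k-1}]\le4dK+4K+2K/d.$$
Part (b) follows from (13).

**Part (c).** We have $m_{k^*}\le\max\{4d,2K\}\le2dK$. By part (a), the term $k=k^*+1$ is therefore at most $Cd^4K$.

For $k\ge k^*+2$ there are no recruiting steps and $y_{k-1}=1$. So (12) gives $b_k-1\le\varepsilon_{k-1}+\varepsilon_k$, and
$$\sum_{k=k^*+2}^\kappa\ell_k(b_k-1)\le3\sum_{k=k^*+1}^\kappa\ell_k\varepsilon_k.$$
The last sum is the quantity bounded in Proposition 1, for the resumed copy over at most $2\ell_\kappa$ steps, with $N=K$ and $y=1$. This proves part (c). $\square$

## Appendix C. Proposition 3 Proof: The square-root lower bound

We apply the averaging argument of Auer et al. (2002) to each factor. Put
$$S=\sum_j\sqrt{K_j},\qquad\lambda=\min\Big\{\frac1{5\sqrt n},\frac1{3S}\Big\},\qquad\eta_j=\lambda\sqrt{K_j},$$
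so that $\sum_j\eta_j\le1/3$. For $\mathbf i=(i_1,\dots,i_d)$, consider the instance
$$p_{\mathbf i}(a)=\frac34\prod_j\big(1-\eta_j\mathbb 1\{a_j\ne i_j\}\big),$$
with the constant $3/4$ absorbed into $u_1$. All entries of all factors are at least $1/2$, and all means lie in $[1/2,3/4]$.

Correcting a wrong $j$th coordinate raises the mean by at least $\eta_j/2$. If $N_{j,i}$ counts the rounds in which arm $i$ of factor $j$ is used, then
$$R_n\ge\sum_j\frac{\eta_j}2\big(n-\mathbb E_{\mathbf i}N_{j,i_j}\big).$$

Fix $j$ and the other coordinates of $\mathbf i$. Let $\mathbb E_0$ refer to the instance in which every arm of factor $j$ carries the multiplier $1-\eta_j$. Its means also lie in $[1/2,3/4]$. They differ from those of $p_{\mathbf i}$ only when $a_j=i_j$, and then by at most $3\eta_j/4$.

The Bernoulli divergence satisfies $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$. By the chain rule, the divergence between the laws of the two histories is therefore at most $3\eta_j^2\,\mathbb E_0N_{j,i_j}$. Pinsker's inequality gives
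$$\mathbb E_{\mathbf i}N_{j,i_j}\le\mathbb E_0N_{j,i_j}+n\sqrt{\tfrac32\eta_j^2\,\mathbb E_0N_{j,i_j}}.$$
Averaging over $i_j$ and applying Jensen's inequality bounds the right side by
$$\frac n{K_j}+n\sqrt{\tfrac32\lambda^2n}\le\frac n2+n\sqrt{\frac3{50}}\le\frac{3n}4.$$
The regret averaged over $\mathbf i$ is therefore at least $n\lambda S/8\ge\frac1{40}\min\{n,S\sqrt n\}$, and some $\mathbf i$ attains at least this average. $\square$
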